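# A Sharp Threshold for the Informativeness of Confounder Marginals in Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal distribution of an unmeasured confounder can tighten the partial identification (PI) region of a causal effect. Zhang (2024) showed that a uniformly random marginal on $d$ values does so with probability exponentially small in $d$. We ask whether cardinality is the cause, and for which treatment distributions a marginal is useless for every outcome. For $k$ treatments and a Dirichlet marginal with infinitely many values and concentration $\theta$, the answer changes exactly at $\theta_k=(k-1)/\log k$. If $\theta\le\theta_k$, the marginal almost surely tightens the PI region for all sufficiently rare outcomes. If $\theta>\theta_k$, it is almost surely useless on a nonempty open set of treatment distributions. For binary treatment, the useless treatment rates pass from a null Cantor set to a Cantorval, with no intermediate phase of fat Cantor sets. We also find the exact exponential rate at which informativeness disappears as $\theta$ grows, and the finite cardinality at which the binary limit takes hold.

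## 1. Introduction

When a confounder $U$ of a treatment $X$ and an outcome $Y$ is unmeasured, the data only confine $\mathbb P(y\mid do(x))$ to the vanilla interval $[\mathbb P(x,y),\,\mathbb P(x,y)+\mathbb P(\neg x)]$ (Manski, 1990). Sometimes the marginal $\mathbb P(U)$ is available from a census or a registry. Zhang (2024) determined when it helps: each end of the interval moves if and only if no subset of the confounder's probabilities has its sum in a certain window. He then drew $\mathbb P(U)$ uniformly from the simplex and concluded that a confounder with many values is rarely worth measuring in this way.

Two matters are left open by that conclusion. First, the uniform prior is the Dirichlet distribution of total concentration $\theta=d$, so it increases cardinality and evenness together. Second, the width of the window is the probability of an outcome cell, and Zhang's estimate becomes vacuous for rare outcomes.

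We therefore separate $\theta$ from $d$ and ask: *for which treatment distributions is a given marginal useless whatever the outcome?* Our contributions are as follows.

- For a Dirichlet marginal with infinitely many values, these treatment distributions form a null set when $\theta\le(k-1)/\log k$. Otherwise they form a set that is the closure of its interior. The main step is a proof that its boundary is null for every $\theta$.
- For binary treatment, we show that the mean size of this set grows linearly from the threshold. For finite $d$ and an outcome cell of probability $\varepsilon$, we locate a second threshold, at $d$ equal to an explicit multiple of $\log(1/\varepsilon)$.
- We show that informativeness decays exponentially in $\theta$, and we compute the exact rate.

Section 2 gives the framework and earlier work. Section 3 treats binary treatments, Section 4 treats multi-valued ones, and Section 5 concludes. All proofs are in the supplement.

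## 2. Framework, notation and literature review

**Framework and notations.** The confounder $U$ is discrete with known probabilities $p=(p_u)$. The treatment takes values in $[k]=\{1,\dots,k\}$, $k\ge2$, and has law $b$ with all $b_x>0$. The outcome is binary. A model is a joint law of $U$, $X$ and the potential outcomes $Y(1),\dots,Y(k)$ in which $Y=Y(X)$ and the potential outcomes are independent of $X$ given $U$. As in Zhang (2024), we do not require overlap within the levels of $U$. Tight bounds are taken over all models that match $\mathbb P(X,Y)$ and $p$. Vanilla bounds drop the requirement on $p$.

Call $p$ *uninformative at $b$* if, for every law of $(X,Y)$ with $X\sim b$, knowing $p$ does not shrink the set of possible vectors $(\mathbb P(Y=1\mid do(x)))_{x\in[k]}$. Define
$$\mathcal S_k=\Big\{\sum_u p_u\,e_{\sigma_u}:\ \sigma_u\in[k]\Big\},$$
where $e_1,\dots,e_k$ is the standard basis. This compact set consists of the laws of all $[k]$-valued functions of $U$. Its volume $|\cdot|$, interior and boundary are taken in $\mathbb R^{k-1}$, after dropping the last coordinate. Thus $\mathcal S_2\subseteq[0,1]$ is the set of subset sums of $p$.

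The following elementary extension of Zhang's criterion links $\mathcal S_k$ to PI (Appendix A).

**Proposition 2.1.** *The marginal $p$ is uninformative at $b$ if and only if $b\in\mathcal S_k$. Let $\Delta$ be the total variation distance from $b$ to $\mathcal S_k$. Then the tight upper bound on $\sum_x\mathbb P(Y=1\mid do(x))$ lies at least $\Delta-\mathbb P(Y=1)$ below the vanilla one. If $k=2$, the same improvement holds for the upper bound on each $\mathbb P(Y=1\mid do(x))$, and for both bounds on the average treatment effect.*

So outside $\mathcal S_k$ the improvement stays bounded away from zero as the outcome becomes rare.

Unless stated otherwise, $p$ consists of the weights of a Dirichlet process with concentration $\theta>0$:
$$p_n=R_{n-1}-R_n,\qquad R_n=\lambda_1\cdots\lambda_n,\qquad \lambda_i\ \text{i.i.d.},\quad \mathbb P(\lambda_i\le t)=t^\theta\ \ (0\le t\le1).$$
Up to order, this is the limit of the $\mathrm{Dirichlet}(\theta/d,\dots,\theta/d)$ law as $d\to\infty$ (Kingman, 1975). We write
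$$q_\theta(b)=\mathbb P(b\in\mathcal S_k),\qquad \theta_k=\frac{k-1}{\log k},$$
with natural logarithms. Thus $\theta_2\approx1.44$, $\theta_3\approx1.82$ and $\theta_4\approx2.16$.

**Literature review.** Li & Pearl (2022) used $\mathbb P(U)$ in a nonlinear program for causal bounds. Li et al. (2023) and Jiang et al. (2023) treated confounders of small entropy. Zhang (2024) obtained the tight bounds for binary $X$ and $Y$. His Proposition 4.4 shows that, under the uniform prior, they are non-vanilla with probability at most $d(1-\min_{y}\mathbb P(x,y))^{d-1}$.

Random subset sums of this kind also arise for divisors of integers (Ford, 2008) and invariant sets of permutations (Pemantle et al., 2016; Eberhard et al., 2016). The constant $1/\log2$ appears for Ewens permutations in Brito et al. (2018), whose thresholds are revisited by Burnette (2026). The ratio $(k-1)/\log k$ appears in the multiplication table problem of Koukoulopoulos (2010). The location of our threshold *for volume* is what these works predict, and we do not claim the constants as new.

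Positive volume does not imply an interior point. For subset sums of $\lambda_1\cdots\lambda_n$ with i.i.d. ratios uniform on an interval, Peres et al. (2006) obtain positive measure once the geometric mean of the ratios exceeds $1/2$. The best result on interior points that we know requires it to exceed $2/\pi$ (Baker et al., 2025). In our model the geometric mean is $e^{-1/\theta}$, so these two conditions would read $\theta>1.44$ and $\theta>2.21$. We show that Dirichlet weights have no such gap, in any dimension. The proof combines a squaring argument of Erdős & Rényi (1965), a relative of which is used by Lueker (1998), with a change of measure in the style of Kakutani (1948).

## 3. Informativeness with binary treatment

In this section $k=2$, and $b\in(0,1)$ denotes the treatment rate.

### 3.1. The critical concentration

A *Cantorval* is a compact set of reals homeomorphic to the middle-thirds Cantor set with every second generation of gaps filled in. It contains intervals and has infinitely many gaps.

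**Theorem 3.1.**

*(i) If $\theta\le1/\log2$, then $\mathcal S_2$ is almost surely a Cantor set of measure zero, and $q_\theta(b)=0$ for every $b$.*

*(ii) If $\theta>1/\log2$, then $\mathcal S_2$ is almost surely a Cantorval whose boundary has measure zero, and $0<q_\theta(b)<1$ for every $b$.*

In case (i), a confounder with infinitely many values almost surely tightens the bounds for every sufficiently rare outcome. In case (ii), there are almost surely whole intervals of treatment rates at which it helps for no outcome. The transition between the two is continuous in the following sense.

**Proposition 3.2.** *For $\theta>\theta_2$,*
$$\frac{\log 2}{2\theta e^{2\theta+1}}\,(\theta-\theta_2)\ \le\ \int_0^1q_\theta(b)\,db\ \le\ 4(\theta-\theta_2).$$

Both results are proved in Appendix C.

### 3.2. Confounders of finite cardinality

We now return to Zhang's finite setting. Let $\mathbb P(U)\sim\mathrm{Dirichlet}(\theta/d,\dots,\theta/d)$ on $d$ values. Let all four cells of $\mathbb P(X,Y)$ be positive, with $\mathbb P(x)=b$ and $\mathbb P(x,y)=\varepsilon_d$. Let $V_d$ be the event that the tight upper bound on $\mathbb P(y\mid do(x))$ is vanilla. By Theorem 4.1 of Zhang (2024), after taking complements, $V_d$ occurs exactly when some subset sum lies in $[b-\varepsilon_d,b]$.

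Let $\zeta$ be the largest solution of
$$\zeta=1-2^{-\theta\zeta}.$$
It is positive exactly when $\theta>\theta_2$.

**Theorem 3.3.** *Fix $\theta$ and $b$. Let $d\to\infty$ and $\varepsilon_d\to0$, and put $a_d=d^{-1}\log_2(1/\varepsilon_d)$.*

*(i) If $\theta\le\theta_2$, or if $\liminf a_d>\zeta$, then $\mathbb P(V_d)\to0$.*

*(ii) If $\limsup a_d<\zeta$, then $\mathbb P(V_d)\to q_\theta(b)\in(0,1)$.*

The proof is in Appendix D. At or below $\theta_2$, no rate of growth of the cardinality makes the marginal useless. Above $\theta_2$, the probability jumps at $d\approx\zeta^{-1}\log_2(1/\varepsilon_d)$, and further values make no difference in the limit. For example, $\theta=2$ gives $\zeta=1/2$.

## 4. Informativeness with multi-valued treatment

### 4.1. The if and only if condition for an open uninformative region

**Theorem 4.1.** *Let $k\ge2$ and $\theta>0$.*

*(i) Almost surely $|\partial\mathcal S_k|=0$. Moreover, $\mathbb P(b\in\partial\mathcal S_k)=0$ for every $b$.*

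*(ii) If $\theta\le\theta_k$, then $|\mathcal S_k|=0$ almost surely, and $q_\theta(b)=0$ for every $b$.*

*(iii) If $\theta>\theta_k$, then $\mathcal S_k$ is almost surely the closure of its interior, and $0<q_\theta(b)<1$ for every $b$. For each $\eta>0$, with positive probability $\mathcal S_k$ contains every $b$ with $\min_xb_x\ge\eta$.*

The proof is in Appendix B. The idea behind (i) is to add new confounder values of tiny random mass. Near a density point of $\mathcal S_k$, each group of $k-1$ new values roughly squares the uncovered volume. Squaring acts so fast that a very sparse sequence of additions covers a whole neighbourhood. A sequence this sparse barely changes the law of the marginal, so almost every point must have been interior already.

Part (i) also has a statistical meaning. Suppose that $p$ is known and $b$ is estimated. Almost surely, confidence regions that shrink to $b$ eventually lie inside $\mathcal S_k$ or inside its complement, so either verdict can be certified from a finite sample. If $\mathcal S_k$ were nowhere dense, no open confidence region could certify that the marginal is useless.

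### 4.2. The rate of degeneration

Zhang's exponential decay has a counterpart with concentration in place of cardinality. It covers all outcomes at once, and its rate is exact (Appendix E).

**Theorem 4.2.** *For every $k$ and $b$ we have $1-q_\theta(b)\ge(1-\max_xb_x)^\theta$, and*
$$\lim_{\theta\to\infty}\frac1\theta\log\big(1-q_\theta(b)\big)=\log\big(1-\max_xb_x\big).$$

The lower bound comes from a single confounder value that is too large to fit into any treatment arm. To exponential order, no other obstruction is more likely.

## 5. Discussion

High cardinality alone is not a reason to forgo collecting $\mathbb P(U)$. Under Dirichlet priors, what matters is how fast its probabilities decay, relative to the number of treatments. Marginals with $\theta\le\theta_k$ put much of their mass on a few values, so our results do not conflict with Zhang's advice for evenly spread confounders.

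Our theorems say when the improvement is positive. They do not give the law of the distance $\Delta$ that controls its size. That law, the dimension of $\partial\mathcal S_k$, and the critical case $a_d\to\zeta$ of Theorem 3.3 remain open.

---

# Supplement

Appendix A collects standard facts and proves Proposition 2.1. Appendix B proves Theorem 4.1, on which Appendices C–E rely.

## A. Preliminaries and the proof of Proposition 2.1

We use three standard facts (Kingman, 1975; Watterson, 1976; Pitman, 2006).

**(F1)** Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $\nu(dt)=\theta e^{-t}t^{-1}dt$, and let $T$ be the sum of its points. Then $T\sim\mathrm{Gamma}(\theta)$. The points of $\Pi/T$ are independent of $T$ and, up to order, have the law of $p$.

**(F2)** Ordered $r$-tuples of distinct weights of $p$ have intensity $\theta^r(1-\sum_i t_i)^{\theta-1}/\prod_i t_i$ on $\{t_i>0,\ \sum_i t_i<1\}$.

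**(F3)** List the $\mathrm{Dirichlet}(\theta/d,\dots,\theta/d)$ weights in size-biased order. Their successive stick-breaking proportions are independent, with laws $\mathrm{Beta}(1+\theta/d,\ \theta-i\theta/d)$ for $i<d$. After $n$ steps, the normalized remainder is, up to order, $\mathrm{Dirichlet}(\theta/d,\dots,\theta/d)$ on $d-n$ values.

**Supplementary notations.** Put $D=k-1$, and call the elements of $[k]$ colours. Let $v_1,\dots,v_D$ be the standard basis of $\mathbb R^D$, and let $v_k=0$. For a summable family $P=(t_i)$ of positive numbers, set
$$K(P)=\Big\{\sum_it_iv_{\sigma_i}:\sigma_i\in[k]\Big\}.$$
This set is compact, and $K(P\sqcup P')=K(P)+K(P')$. By (F1), we may take $K(\Pi)=T\,\mathcal S_k$. A cube means a ball in the maximum norm.

Let $\mathcal S_k^{(n)}$ be the copy of $\mathcal S_k$ built from $\lambda_{n+1},\lambda_{n+2},\dots$. Then
$$\mathcal S_k=\bigcup_{\sigma\in[k]^n}\big(m_\sigma+R_n\mathcal S_k^{(n)}\big),\qquad m_\sigma=\sum_{i\le n}p_ie_{\sigma_i}.\tag{1}$$

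**Proof of Proposition 2.1. (SUFFICIENCY)** Suppose $b=\sum_up_ue_{\sigma_u}$, and take any joint law of $X$ and the potential outcomes with $X\sim b$. Given these variables, draw $U$ from $p$ conditioned on $\{u:\sigma_u=X\}$. Then $U\sim p$. Since $X$ is a function of $U$, the conditional independence holds. So $p$ excludes nothing.

**(NECESSITY)** In any model, put $\alpha_{xu}=\mathbb P(x,u)$ and $\beta_{xu}=\mathbb P(Y(x)=1\mid u)$. Then $\mathbb P(Y=1\mid do(x))$ falls short of its vanilla upper bound by
$$g_x=\sum_u(p_u-\alpha_{xu})(1-\beta_{xu}).$$
Without the constraint on $p$, all $g_x$ can vanish together, by taking $U=X$. With the constraint, every colouring $\sigma$ satisfies $\Delta\le\mathbb P(X\ne\sigma_U)$.

Choose $\sigma_u=x$ to minimize $\beta_{xu}$. Then
$$p_u-\alpha_{xu}\le(p_u-\alpha_{xu})(1-\beta_{xu})+\sum_{x'\ne x}\alpha_{x'u}\beta_{x'u}.$$
Summing over $u$ gives $\Delta\le\sum_xg_x+\mathbb P(Y=1)$. If $b\notin\mathcal S_k$, then $\Delta>0$, so $p$ is informative for any outcome with $\mathbb P(Y=1)<\Delta$.

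For $k=2$, let $\sigma_u$ instead be the more likely treatment given $u$. For either $x$,
$$\min(\alpha_{xu},p_u-\alpha_{xu})\le(p_u-\alpha_{xu})(1-\beta_{xu})+\alpha_{xu}\beta_{xu}.$$
Summing gives $\Delta\le g_x+\mathbb P(Y=1)$. The average treatment effect is at least $g_1$ away from one of its vanilla bounds and at least $g_2$ away from the other. ∎

## B. The proof of Theorem 4.1

The first lemma adapts the squaring argument of Erdős & Rényi (1965).

**Lemma B.1.** *Let $A\subset\mathbb R^D$ be compact, and let $Q\subset Q'$ be concentric open cubes of radii $s$ and $2s$. Let $w_1,w_2,\dots$ be independent random vectors with $\sum_n\|w_n\|_\infty\le s$. Suppose that $w_n$ has density at most $s^{-D}\rho_n$, where $\rho_n\ge1$ and $C=\prod_n\rho_n^{2^{-n}}<\infty$. Let $A^*$ be the closure of $A+\{\sum_{n\in F}w_n:F\text{ finite}\}$. Then*
$$\mathbb P(Q\not\subseteq A^*)\le C\,s^{-D}\,|Q'\setminus A|.$$

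*Proof.* Put $H_0=Q'\setminus A$, $H_n=H_{n-1}\cap(H_{n-1}+w_n)$ and $h_n=s^{-D}|H_n|$. Given $w_1,\dots,w_{n-1}$, the expected volume of $H_n$ is
$$\int_{H_{n-1}}\mathbb P(w_n\in z-H_{n-1})\,dz\le s^{-D}\rho_n|H_{n-1}|^2.$$
So the conditional mean of $h_n$ is at most $\rho_nh_{n-1}^2$. Jensen's inequality and induction give
$$\mathbb E\,h_n^{2^{-n}}\le\rho_n^{2^{-n}}\,\mathbb E\,h_{n-1}^{2^{-(n-1)}}\le Ch_0.$$
If $z\in Q\setminus A^*$, then $z-\sum_{n\in F}w_n\in H_0$ for every finite $F$, so $z$ lies in every $H_n$. The set $Q\setminus A^*$ is open. If it is nonempty, then $\inf_nh_n>0$, and hence $\liminf h_n^{2^{-n}}\ge1$. Fatou's lemma finishes the proof. ∎

**Lemma B.2.** *For every $\theta>0$, almost surely $|\partial K(\Pi)|=0$.*

*Proof.* Fix $L\ge1$. For $s\in(0,1]$ and $l\ge1$, put
$$I_l=\big(se^{-L(l+1)^3},\,se^{-Ll^3}\big].$$
Then $\nu(I_l)\ge3e^{-1}\theta Ll^2\ge\theta Ll^2$. Independently for each $l$, and independently of $\Pi$, draw a point $t_l$ from $\nu$ normalized on $I_l$. Let $\Pi_s=\Pi\cup\{t_l:l\ge1\}$.

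**Claim I:** *The laws of $\Pi_s$ and $\Pi$ are within $\kappa_L=(e^{2/(\theta L)}-1)^{1/2}$ in total variation.*

On $I_l$, the likelihood ratio of $\Pi_s$ with respect to $\Pi$ is the number of points divided by $\nu(I_l)$. It has mean $1$ and second moment $1+1/\nu(I_l)$. The partial products of these independent ratios form a martingale with second moments at most $e^{2/(\theta L)}$. Its limit is therefore the likelihood ratio of the whole process, and has variance at most $\kappa_L^2$. The claim follows from the Cauchy–Schwarz inequality.

**Claim II:** *If $y$ is a Lebesgue density point of $K(\Pi)$, then $\mathbb P(y\in\operatorname{int}K(\Pi_s)\mid\Pi)\to1$ as $s\to0$.*

The point $t_l$ has density at most $s^{-1}e^{L(l+1)^3}$, and $\sum_lt_l\le s$. Hence the vectors $w_n=(t_{(n-1)D+1},\dots,t_{nD})$ satisfy Lemma B.1 with $\rho_n=e^{DL(nD+1)^3}$. The resulting constant $C$ is finite and does not depend on $s$.

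Colouring the $n$th group of new points $1,\dots,D$ adds $w_n$ to a sum, and colouring them all $k$ adds $0$. So for $A=K(\Pi)$, the compact set $K(\Pi_s)$ contains $A^*$. For cubes centred at $y$ we have $s^{-D}|Q'\setminus A|\to0$, which proves the claim.

Now fix a bounded cube $B$. The Lebesgue density theorem, Claim II and Fatou's lemma give the first inequality below, and Claim I gives the second:
$$\mathbb E|B\cap K(\Pi)|\le\liminf_{s\to0}\mathbb E|B\cap\operatorname{int}K(\Pi_s)|\le\mathbb E|B\cap\operatorname{int}K(\Pi)|+\kappa_L|B|.$$
Letting $L\to\infty$ shows that $\mathbb E|B\cap\partial K(\Pi)|=0$. ∎

The volume estimate sorts pairs of colourings by the scales at which their differences gain rank. Such decompositions are used by Koukoulopoulos (2010) and Ford et al. (2023).

For $m\ge0$, let $N_m$ be the number of points of $\Pi$ in the window $(e^{-m-1},e^{-m}]$. Label these points in random order by an index set $J_m$. Given the counts, the points $t_i$ are independent, and those with $i\in J_m$ have density at most $e^{m+2}$. Give the labels independent uniform colours $\sigma_i$.

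For a partition $\pi$ of $[k]$, let $|\pi|$ be its number of blocks and $\pi[c]$ the size of the block containing $c$. A *chain* is a sequence $\pi_0,\pi_1,\dots$ of partitions, each equal to or coarser than the last, that eventually has one block. Define
$$\xi_m(\pi)=|\pi|-1-\sum_{i\in J_m}\log\frac{k}{\pi[\sigma_i]},\qquad Z=\sum_{\text{chains}}\exp\sum_{m\ge0}\xi_m(\pi_m).$$
Note that $\xi_m(\pi)=0$ when $|\pi|=1$.

**Lemma B.3.** *We have $\mathbb E|K(\Pi)|\ge(2e^2)^{-D}\,\mathbb E[1/Z]$. If $\theta>\theta_k$, then $Z<\infty$ almost surely.*

*Proof.* **(VOLUME)** Fix $M\ge1$, put $r=e^{-M}$, and let $K^r$ be the closed $r$-neighbourhood of $K(\Pi)$. The point
$$S(\sigma)=\sum_{m<M}\sum_{i\in J_m}t_iv_{\sigma_i}$$
belongs to $K(\Pi)$. For an independent uniform colouring $\tau$, put
$$f=r^{-D}\,\mathbb P_\tau\big(\|S(\sigma)-S(\tau)\|_\infty\le r\big).$$
Tile $\mathbb R^D$ by cells of side $r$. Given $\Pi$, the number of cells that $S$ can hit is the mean over $\sigma$ of the reciprocal of the probability of the cell containing $S(\sigma)$. Hence $|K^r|\ge\mathbb E_\sigma[1/f]$. Let $\mathcal G$ be generated by the counts and $\sigma$. By Jensen's inequality,
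$$\mathbb E|K^r|\ge\mathbb E\big[1/\mathbb E(f\mid\mathcal G)\big].\tag{2}$$

Condition on $\mathcal G$ and $\tau$. Let $\pi_m$ be the partition into connected components of the graph on $[k]$ with edges $\{\sigma_i,\tau_i\}$, $i\in J_0\cup\dots\cup J_m$. The corresponding vectors $v_{\sigma_i}-v_{\tau_i}$ span a space of dimension $k-|\pi_m|$. Going through the windows $m<M$ in order, greedily select linearly independent vectors among them. Say $\ell$ are selected, from windows $m_1,\dots,m_\ell$.

Condition also on all unselected points. The selected vectors form an integer matrix of rank $\ell$, which has an $\ell\times\ell$ minor of absolute value at least $1$. So the event $\|S(\sigma)-S(\tau)\|_\infty\le r$ confines the selected points to a set of volume at most $(2r)^\ell$. Its probability is at most
$$\prod_{j\le\ell}2e^{m_j+2-M}\le(2e^2)^D\exp\Big(-\sum_{m<M}(k-|\pi_m|)\Big).$$
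After multiplication by $r^{-D}$, the exponent becomes $\sum_{m<M}(|\pi_m|-1)$.

A given sequence $(\pi_m)_{m<M}$ can occur only if $\tau_i$ lies in the $\pi_m$-block of $\sigma_i$ for all $m<M$ and $i\in J_m$. This has $\tau$-probability $\prod_{m<M}\prod_{i\in J_m}\pi_m[\sigma_i]/k$. Extend each sequence to a chain by one-block partitions and sum. This gives $\mathbb E(f\mid\mathcal G)\le(2e^2)^DZ$. Insert this in (2) and let $M\to\infty$, using $|K^r|\le(T+2)^D$ for dominated convergence.

**(FINITENESS)** Let $\pi$ have at least two blocks, of sizes $n_1,n_2,\dots$. By convexity, $n\log n\le(n-1)k\log k/(k-1)$ for $1\le n\le k$. Therefore
$$H(\pi):=\sum_j\frac{n_j}{k}\log\frac{k}{n_j}\ge\log k-\frac{k-|\pi|}{k-1}\log k=\frac{|\pi|-1}{\theta_k}.$$
The variables $\xi_m(\pi)$ are independent and have bounded variances. Since $\mathbb EN_m\to\theta$, their means tend to
$$c_\pi=|\pi|-1-\theta H(\pi)\le-g,\qquad g=\theta/\theta_k-1>0.$$
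By the strong law, almost surely $\sum_{m<n}\xi_m(\pi)=c_\pi n+o(n)$ for each such $\pi$.

A chain that first has one block at time $n$ consists of at most $k-1$ constant stretches before that time. Its exponent is thus at most $-gn+o(n)$, uniformly over these chains. There are $O((n+1)^k)$ of them, so $Z<\infty$. ∎

**Lemma B.4.** *Split a probability vector into a core $P$ of mass at most $\eta$, a finite family $F$ of weights at most $\delta$, and a remainder of mass $\ell$. If $K(P)$ contains a closed cube of radius $\delta$, then $\mathcal S_k$ contains every $b$ with $\min_xb_x\ge\eta$ and $\max_xb_x\ge\eta+\ell$.*

*Proof.* Colour the core so as to hit the centre of the cube, and let $z\in\mathbb R^k$ be its vector of colour totals. Give the remainder a colour $x^*$ that maximizes $b_x$. The vector $c=b-z-\ell e_{x^*}$ is nonnegative, and its entries sum to the mass of $F$.

List $F$, and cut the list at the last partial sums not exceeding $c_1$, $c_1+c_2$, and so on. This colours $F$ with each total within $\delta$ of $c_x$. Recolour the core to cancel the errors in the first $D$ coordinates. The last coordinate is then correct too. ∎

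**Proof of Theorem 4.1.**

**Part (i).** Lemma B.2 and (F1) give $|\partial\mathcal S_k|=0$. Suppose $b\in\partial\mathcal S_k$. A colouring that represents $b$ uses every colour, so its restriction $\sigma$ to the first $n$ weights is onto for some $n$. Then
$$z_\sigma=(b-m_\sigma)/R_n\tag{3}$$
lies in $\mathcal S_k^{(n)}$. By (1) it is not an interior point, so $z_\sigma\in\partial\mathcal S_k^{(n)}$.

Now fix $n$ and an onto $\sigma$. The vector $(p_1,\dots,p_n)$ has a density, so $m_\sigma$ has a density on $\mathbb R^k$. Since $R_n$ is the sum of the coordinates of $b-m_\sigma$, the point $z_\sigma$ has a density on the hyperplane of coordinate sum $1$. It is independent of the null set $\partial\mathcal S_k^{(n)}$, and so almost surely misses it. A countable union over $(n,\sigma)$ completes (i).

**Part (ii).** By (1), $|\mathcal S_k|\le k^nR_n^{D}$ for all $n$. The logarithm of the right side is a nondegenerate random walk with finite variance and mean step $\log k-D/\theta\le0$. Its lower limit is $-\infty$, so $|\mathcal S_k|=0$. Then $\mathcal S_k=\partial\mathcal S_k$, and (i) gives $q_\theta(b)=0$.

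**Part (iii).** By Lemma B.3, $\mathbb P(|\mathcal S_k|>0)>0$. By (1) this is a tail event of $(\lambda_i)$, so it has probability one. By (i), almost surely every $\mathcal S_k^{(n)}$ has an interior point. Since $R_n\to0$, (1) shows that interior points are dense in $\mathcal S_k$.

Let $\eta\in(0,1)$. Choose $\rho>0$ so that $\mathcal S_k^{(n)}$ contains a closed cube of radius $\rho$ with positive probability. This choice does not depend on $n$. For large $n$, the conditions $R_n<\eta$ and $\max_{i\le n}p_i<\rho R_n$ define a nonempty open set of $(\lambda_1,\dots,\lambda_n)$. By independence, the cube exists and these conditions hold together with positive probability. Apply Lemma B.4 with core $(p_i)_{i>n}$, $\delta=\rho R_n$ and $\ell=0$. This gives the last assertion, and also $q_\theta(b)>0$.

Finally, $b\notin\mathcal S_k$ whenever $p_1>\max_xb_x$. Hence
$$1-q_\theta(b)\ge(1-\max_xb_x)^\theta>0.\tag{4}$$
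∎

## C. The proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** The set of subsums of a convergent infinite series of positive terms is a finite union of closed intervals, a Cantor set, or a Cantorval (Guthrie & Nymann, 1988; Nymann & Sáenz, 2000). Given Theorem 4.1, it remains to exclude the first case.

Let $E_t$ be the event that the points of $\Pi$ in $(0,t]$ sum to less than $2\theta t$, and that $(t,(2\theta+1)t]$ contains no point. On $E_t$, the interval $(2\theta t,(2\theta+1)t)$ misses $K(\Pi)$. Markov's inequality and independence give $\mathbb P(E_t)\ge\frac12(2\theta+1)^{-\theta}$.

So $E_{1/n}$ occurs infinitely often with positive probability, and by the zero–one law with probability one. Both gaps and points of $K(\Pi)$ then accumulate at $0$, which is impossible for a finite union of intervals. ∎

**Proof of Proposition 3.2.** The integral equals $\mathbb E|\mathcal S_2|$.

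**(UPPER BOUND)** We use the classical Cramér–Lundberg computation. Put $W_n=\log(2^nR_n)$ and $I=\inf_{n\ge0}W_n$, so that $|\mathcal S_2|\le e^I$. Each step of $W$ is $\log2$ minus an exponential variable of rate $\theta$, and $W_n\to\infty$.

For $\gamma=\theta\zeta$ we have $2^{-\gamma}=1-\gamma/\theta$, so $e^{-\gamma W_n}$ is a martingale. The undershoot below a level $-t\le0$ is exponential of rate $\theta$. Optional stopping gives $\mathbb P(I<-t)=(1-\gamma/\theta)e^{-\gamma t}$. Thus
$$\mathbb Ee^I=\frac{\gamma(1+1/\theta)}{1+\gamma}\le2\gamma.$$
The inequality $t/(1-e^{-t})\ge1+t/2$ gives $\theta=\gamma/(1-2^{-\gamma})\ge\theta_2+\gamma/2$, and the bound follows.

**(LOWER BOUND)** For $k=2$ we have $Z=\sum_{n\ge0}\exp\sum_{m<n}(1-N_m\log2)$. Add to $\Pi$ an independent Poisson process on $(0,1]$ of intensity $\theta(1-e^{-t})t^{-1}dt$. It has a Poisson number $N'$ of points, with mean at most $\theta$. The window counts become i.i.d. $\mathrm{Poisson}(\theta)$. Let $\tilde Z$ be the corresponding sum. Then $\tilde Z\ge2^{-N'}Z$, so $\mathbb E[1/\tilde Z]\le e^\theta\,\mathbb E[1/Z]$.

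Let $\tilde Z_M$ be the partial sum over $n\le M$. Then $\tilde Z_{M+1}$ has the law of $1+e^{\xi}\tilde Z_M$, where $\xi=1-N\log2$ and $N$ is an independent $\mathrm{Poisson}(\theta)$ variable. Therefore
$$0\le\mathbb E\log\tilde Z_{M+1}-\mathbb E\log\tilde Z_M=\mathbb E\xi+\mathbb E\log\big(1+e^{-\xi}/\tilde Z_M\big)\le1-\theta\log2+e^{\theta-1}\,\mathbb E[1/\tilde Z_M].$$
Letting $M\to\infty$ gives $\mathbb E[1/Z]\ge e^{1-2\theta}(\theta\log2-1)$. Now use Lemma B.3 and $\mathbb E|K(\Pi)|=\theta\,\mathbb E|\mathcal S_2|$. ∎

## D. The proof of Theorem 3.3

Write $\mathcal S=\mathcal S_2$. The Beta laws in (F3) converge in total variation to the law of $1-\lambda_i$. Couple the $i$th proportion with $1-\lambda_i$, independently over $i$, so that they agree with probability tending to one.

Fix $n\ge0$. The first $n$ weights of the two marginals then agree with probability tending to one. The two normalized remainders are jointly independent of $\lambda_1,\dots,\lambda_n$, and their $\ell^1$ distance tends to zero in probability. Let $\mathcal S^{(d,n)}$ and $\mathcal S^{(n)}$ be their sets of subset sums.

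**Lemma D.1.** *Fix $n$ and $a>0$. The following limits hold in probability as $d\to\infty$.*

*(i) If $a>\zeta$, then $|\mathcal S^{(d,n)}+[0,d\,2^{-ad}]|\to0$.*

*(ii) If $a<\zeta$, then $|\mathcal S^{(n)}\setminus(\mathcal S^{(d,n)}+[0,2^{-ad}])|\to0$.*

*Proof.* Up to order, write the finite remainder as $(G_i/T_d)$. Here $G_1,\dots,G_{d-n}$ are independent $\mathrm{Gamma}(\theta/d)$ variables, and $T_d$ is their sum. Both $T_d$ and $1/T_d$ are bounded in probability. For $t>0$,
$$e^{-t}\,t^{\theta/d}\le\Gamma(1+\theta/d)\,\mathbb P(G_i\le t)\le t^{\theta/d}.\tag{5}$$

**Part (i).** By (5), $\mathbb P(G_i>2^{-ad})\to1-2^{-\theta a}<a$. So for some $a'<a$, with probability tending to one, at most $a'd$ of the $G_i$ exceed $2^{-ad}$. The set in (i) is then covered by $2^{a'd}$ intervals of length $d\,2^{-ad}(1+1/T_d)$.

**Part (ii).** Choose $a'\in(a,\zeta)$ and put $J=\lfloor a'd\rfloor$. Given the $G_i$, consider the sum of a uniformly random subset of them, plus an independent uniform variable on $[0,2^{-J}]$. Its characteristic function $\varphi_d$ satisfies
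$$|\varphi_d(\omega)|^2\le\min\big(1,\,4^{J+1}\omega^{-2}\big)\prod_i\cos^2(\omega G_i/2).$$

*High frequencies.* For $\omega>0$, let $N(\omega)$ count the $G_i$ above $\pi/(2\omega)$. For $d\ge\theta$ the density of $G_i$ is decreasing. Also $\int_{\pi/(2\omega)}^y\cos(\omega t)\,dt\le0$ for all $y$. Hence $\cos^2(\omega G_i/2)$ has mean at most $1/2$ given $G_i>\pi/(2\omega)$, and
$$\mathbb E\Big[\prod_i\cos^2(\omega G_i/2)\ \Big|\ N(\omega)\Big]\le2^{-N(\omega)}.\tag{6}$$

Since $a'<\zeta$, concavity provides $\eta>0$ with $1-2^{-\theta t}\ge(1+2\eta)t$ on $[0,a']$. By (5), uniformly in $1\le j\le J$,
$$\mathbb EN(2^j)\ge d(1-2^{-\theta j/d})-O(1)\ge(1+2\eta)j-O(1).$$
Let $\Omega$ be the event that $N(2^j)\ge(1+\eta)j$ for all $j_0\le j\le J$. Chernoff's bound for binomial variables shows that $\mathbb P(\Omega)\to1$ as $j_0\to\infty$, uniformly in large $d$.

On $\Omega$ we have $N(\omega)\ge(1+\eta)j$ whenever $\omega\ge2^j$ and $j_0\le j\le J$. So (6) gives
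$$\mathbb E\Big[\mathbf 1_\Omega\int_{2^{j_0}}^\infty|\varphi_d|^2\Big]\le\sum_{j\ge j_0}2^{-\eta j}+4\cdot2^{-\eta J}.\tag{7}$$

*Convergence of densities.* Let $f_d$ be the density of the smoothed sum divided by $T_d$. Let $\mu$ be the law of a uniformly random subset sum of the infinite remainder, given its weights. By the coupling, $\hat f_d\to\hat\mu$ uniformly on bounded intervals, in probability. By (7), for every $\delta>0$,
$$\lim_{A\to\infty}\limsup_{d\to\infty}\mathbb P\Big(\int_{|\omega|>A}|\hat f_d|^2>\delta\Big)=0.$$
Together these show that $\hat\mu\in L^2$ almost surely and that $\hat f_d\to\hat\mu$ in $L^2$, in probability. By Plancherel's theorem, $\mu$ has a density $f$, and $\|f_d-f\|_2\to0$ in probability. For every $t>0$,
$$|\{f>0,\ f_d=0\}|\le|\{0<f<t\}|+t^{-2}\|f_d-f\|_2^2,$$
so the left side tends to zero in probability. With probability tending to one, $f_d$ is supported in $\mathcal S^{(d,n)}+[0,2^{-ad}]$.

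*Positivity.* It remains to show that $f>0$ almost everywhere on $\mathcal S^{(n)}$. We use a density argument in the spirit of Mauldin & Simon (1998). By stationarity we may take $n=0$.

Let $P=\{f>0\}$, and let $P^{(j)}$ be the same set built from $\lambda_{j+1},\lambda_{j+2},\dots$. The measure $\mu$ is a mixture of affine copies of its shifted version, as in (1). So for every $y\in\mathcal S$,
$$|P\cap[y-R_j,y+R_j]|\ge R_j\,|P^{(j)}|.$$
The variables $|P^{(j)}|$ are positive and identically distributed, so almost surely they do not tend to zero. Hence no point of $\mathcal S\setminus P$ is a density point of that set, and the set is null. ∎

**Proof of Theorem 3.3.** The sets $\mathcal S^{(d,0)}$ converge to the closed set $\mathcal S$ in Hausdorff distance, in probability. Therefore
$$\mathbb P(V_d,\ b\notin\mathcal S)\to0.\tag{8}$$
With Theorem 4.1(ii), this settles the case $\theta\le\theta_2$.

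For the other cases, fix $n$ and work on the event that $R_n<\min(b,1-b)/2$ and the first $n$ weights agree. Its probability tends to one when first $d\to\infty$ and then $n\to\infty$. On this event, for large $d$, any subset with sum in $[b-\varepsilon_d,b]$ contains some but not all of the first $n$ weights. There are finitely many such choices $\sigma$.

For each of them, $z_\sigma$ from (3) has a density that does not depend on $d$, and it is independent of the remainders. So the probability that $z_\sigma$ falls in either set of Lemma D.1 tends to zero.

If $\liminf a_d>\zeta$, choose $a$ between the two. Then $V_d$ forces some $z_\sigma$ into $\mathcal S^{(d,n)}+[0,\varepsilon_d/R_n]$, and $\varepsilon_d/R_n\le d\,2^{-ad}$ with probability tending to one. Lemma D.1(i) gives $\mathbb P(V_d)\to0$.

If $\limsup a_d<\zeta$, again choose $a$ between the two. If $b\in\mathcal S$, some $z_\sigma$ lies in $\mathcal S^{(n)}$. By Lemma D.1(ii), outside an event of vanishing probability it then lies in $\mathcal S^{(d,n)}+[0,\varepsilon_d]$, so $V_d$ occurs. With (8), this gives $\mathbb P(V_d)\to q_\theta(b)$. ∎

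## E. The proof of Theorem 4.2

The lower bound is (4). For the upper bound, write $b^*=\max_xb_x$. Fix $0<\eta<\min_xb_x$ and $\Lambda>-\log(1-b^*)$. We choose constants $A,t_0,c$, in this order, so that for large $\theta$ each of the following events fails with probability at most $2e^{-\Lambda\theta}$.

1. *The total mass satisfies $\theta/A\le T\le A\theta$.* For large $A$, this is Chernoff's bound for the Gamma law.

2. *The core $P=\Pi\cap(0,t_0]$ has mass $T_P\le\eta\theta/A$.* Campbell's formula gives
$$\mathbb Ee^{T_P/t_0}\le\exp\Big(\theta\int_0^1\frac{e^t-1}{t}\,dt\Big)\le e^{2\theta},$$
so Markov's inequality suffices when $t_0$ is small.

3. *The set $K(P)$ contains a closed cube of radius $c\theta$.* Put $\theta'=\theta_k+1$. The core contains $\lfloor\theta/\theta'\rfloor$ independent copies of the process with parameter $\theta'$, restricted to $(0,t_0]$. By Theorem 4.1, the set $K$ of an unrestricted copy has an interior point. That set is a finite union of translates of the set $K$ of the restricted copy, so the latter has an interior point too. The restricted copies thus supply cubes with i.i.d. radii $\rho_j>0$, and radii add under Minkowski sums. Choose $t>1$ with $\mathbb Ee^{-t\rho_1}\le e^{-2\theta'(\Lambda+1)}$, and put $c=1/t$. For $\theta\ge\theta'$,
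$$\mathbb P\Big(\sum_j\rho_j<c\theta\Big)\le e^{\theta}\big(\mathbb Ee^{-t\rho_1}\big)^{\lfloor\theta/\theta'\rfloor}\le e^{-\Lambda\theta}.$$

On these three events, normalize by $T$ and apply Lemma B.4 with $\delta=c/A<1$. Take as $F$ the non-core weights that are at most $\delta$. The lemma shows that $b\notin\mathcal S_k$ only if the weights above $\delta$ have total mass greater than $b^*-\eta$.

There are at most $1/\delta$ such weights. By (F2), for $\theta\ge1$ this event has probability at most
$$\sum_{1\le r\le1/\delta}\frac{(\theta\log(1/\delta))^r}{r!}\,(1-b^*+\eta)^{\theta-1}.$$
This is a polynomial in $\theta$ times $(1-b^*+\eta)^{\theta-1}$. Hence
$$\limsup_{\theta\to\infty}\theta^{-1}\log(1-q_\theta(b))\le\log(1-b^*+\eta).$$
Letting $\eta\to0$ completes the proof. ∎
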